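# A Single-Scale Proof of the Generalization Bound for Low-Rank Tensor Completion with Schatten-$p$ Quasi-Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Ding, Yang, Zhang and Udell bounded the generalization error of tensor completion regularized by the Euclidean norms of the CP component vectors. Their proof combines two entropy estimates for mixed-norm balls, Dudley's integral, and a transductive Rademacher theorem. We give a short proof that needs none of these. It covers the Schatten-$p$ ball once, in the nuclear norm, by deleting the small rank-one terms and rounding the large ones. One argument handles every exponent and gives a smaller bound with explicit constants. We also correct an exponent in the original statement for regularization exponents $q<1$. That case holds as printed when at most $N^{4/5}$ of the $N$ entries are observed, and a rank-one example shows that it can fail for larger samples.

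## 1 Introduction

Low-rank tensor completion (LRTC) predicts the unobserved entries of a tensor from a random sample of its entries. A common approach fits a CP decomposition and penalizes the Euclidean norms of its component vectors. The statistical question is how far the error on the missing entries can exceed the error on the observed ones.

Barak and Moitra (2016) answered this question for a version of the tensor nuclear norm and its sum-of-squares relaxations. Ledent and Alves (2024) treated Schatten-$p$ quasi-norms of matrices. For tensors of any order, Fan et al. (2023) related Euclidean norm regularization (ENR) to the Schatten-$p$ quasi-norm and gave a generalization bound that does not require orthogonal factors. This bound, their Theorem 6 with its Corollary 1, is their main result and the basis of their conclusion that $p=1/d$ is preferable to larger $p$ for tensors of order $d$. We do not revisit their separate results on orthogonal tensors and robust PCA.

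This paper makes two contributions.

- We prove the bound from one elementary counting argument and textbook facts about random signs. The proof also removes the logarithmic factors, a factor of the order of the inverse sampling rate, and the discontinuity at $q=1$.
- For $q<1$, the printed power of the sample size differs from the one that the original calculation produces. We prove the corrected statement for all parameters, and the printed one for samples of size at most $N^{4/5}$. We show that $4/5$ cannot be increased uniformly in $q$.

## 2 Schatten-$p$ Quasi-Norm and Euclidean Norm Regularization

All tensors are real, of order $d\ge2$ and side $n$, so they have $N=n^d$ entries. A *rank-one tensor* is a product $T=x^{(1)}\circ\cdots\circ x^{(d)}$, possibly zero. Its Frobenius norm is $\|T\|_F=\prod_j\|x^{(j)}\|$. We write $\|X\|_\infty$ for the largest absolute entry of $X$.

**Definition 1.** For $0<p\le1$, let
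$$\|X\|_{S_p}=\inf\Big\{\Big(\sum_i\|T_i\|_F^p\Big)^{1/p}:\ X=\sum_iT_i\ \text{is a finite sum of rank-one tensors}\Big\}.$$
The nuclear norm is $\|X\|_*=\|X\|_{S_1}$.

**Definition 2.** Let $\mathcal U=\{u^{(1)}\circ\cdots\circ u^{(d)}:\|u^{(j)}\|\le1\}$. The spectral norm is $\|W\|_2=\max_{T\in\mathcal U}\langle W,T\rangle$.

The definitions give at once
$$\langle W,X\rangle\le\|W\|_2\|X\|_*.\tag{1}$$

A CP decomposition $X=\sum_{i=1}^kx_i^{(1)}\circ\cdots\circ x_i^{(d)}$ has factor matrices $X^{(j)}=[x_1^{(j)},\dots,x_k^{(j)}]$. Put $\|X^{(j)}\|_{2,q}=(\sum_i\|x_i^{(j)}\|^q)^{1/q}$. The ENR penalty is $\frac1d\sum_j\|X^{(j)}\|_{2,q}^q$. For $q=pd$, its infimum over decompositions of all lengths is $\|X\|_{S_p}^p$ (Fan et al., 2023, Theorem 1). Indeed, the AM–GM inequality gives $\frac1d\sum_j\|x^{(j)}\|^{pd}\ge\|T\|_F^p$ for each term, with equality once its $d$ factors are rescaled to a common length.

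## 3 Low-Rank Tensor Completion with ENR

### 3.1 The LRTC-ENR model

Fix a data tensor $D$ with $\|D\|_\infty\le\varepsilon$, and let $0<\delta<1$. The observed set $\Omega$ is a uniformly random set of $m\ge1$ indices. Its complement $\bar\Omega$ has size $\bar m=N-m>m$. With $\mathcal P_S$ denoting restriction to the entries in $S$, the generalization error is
$$\mathrm{GE}(X)=\frac1{\bar m}\|\mathcal P_{\bar\Omega}(D-X)\|_F^2-\frac1m\|\mathcal P_\Omega(D-X)\|_F^2.$$

**Definition 3.** Given $k\ge1$, $q>0$ and $\alpha_j,\gamma_j>0$, let $\mathcal S$ be the set of tensors $X$ with $\|X\|_\infty\le\varepsilon$ that have a $k$-term CP decomposition with
$$\|X^{(j)}\|_{2,q}\le\alpha_j,\qquad\|X^{(j)}\|_{op}\le\gamma_j\qquad(1\le j\le d).$$

We use the abbreviations
$$\phi=\prod_j\gamma_j,\qquad a_j=\frac{d\phi\alpha_j}{\varepsilon\gamma_j},\qquad\kappa=\frac{N^2}{m\bar m},\qquad\beta=\frac{1-q}{4-2q},$$
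$$B_\delta=\frac{44N}{\sqrt m\,\bar m}+12\sqrt{\frac N{m\bar m}\log\frac1\delta}.$$
Theorem 6 of Fan et al. (2023) states that, with probability at least $1-\delta$,
$$\mathrm{GE}(X)\le\varepsilon^2(B_{\mathcal R}+B_\delta)\quad\text{for }X\in\mathcal S,\tag{2}$$
where
$$B_{\mathcal R}=\begin{cases}\dfrac{c_1\kappa}m\sqrt{nk^{2(q-1)/q}\log(2nk)\sum_ja_j^2}\ \log m,&q\ge1,\\[3mm]\dfrac{c_2\kappa}m\sqrt{\dfrac{(n+\log(ek))(2-q)^2}{q(2-2q)^2}\sum_ja_j^{2q/(2-q)}}\ m^\beta,&0<q<1.\end{cases}$$
A fitted tensor depends on $\Omega$, so we read (2) as holding for all $X\in\mathcal S$ simultaneously.

The exponent $\beta$ needs a correction. In the original proof, the entropy integral produces the factor $(\varepsilon\sqrt m)^{(2-2q)/(2-q)}$, which is then moved under a square root without being squared. That calculation therefore gives $m^{2\beta}$ in place of $m^\beta$. We treat both versions below.

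### 3.2 Generalization Error Bound of LRTC

For $0<p\le1$, put
$$h=nd\Big(\log(6d)+\frac1p\Big).$$
We begin with a covering estimate in the nuclear norm. All proofs are in the appendices.

**Theorem 1.** *Let $0<p\le1$ and $r,\tau>0$. Let $\mathcal F$ be any set of tensors satisfying $\|X\|_{S_p}^p<r\tau^p$. There is a subset $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\le e^{2hr}$ such that every $X\in\mathcal F$ is within nuclear distance $2r\tau$ of a member of $\mathcal G$.*

The choice of norm is what makes one scale enough. A residual of Frobenius norm one can have inner product $\sqrt m$ with a tensor of $m$ random signs. For residuals of nuclear norm one, the expected maximum inner product is only $O(\sqrt h)$, so the cover needs no further refinement. This leads to the following bound.

**Theorem 2.** *Fix $0<p\le1$. With probability at least $1-\delta$, every tensor $X$ with $\|X\|_\infty\le\varepsilon$ satisfies*
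$$\mathrm{GE}(X)\le\frac{\varepsilon^2}{\sqrt m}\left[74\sqrt h\left(\frac{\|X\|_{S_p}}{\varepsilon\sqrt m}\right)^{\frac p{2-p}}+37+6\sqrt{\log\frac1\delta}\right].$$

Theorem 2 involves neither the number of CP terms nor the operator norms of the factors. The bound for LRTC-ENR follows by substitution.

**Theorem 3.** *Fix $q>0$. With probability at least $1-\delta$, every $X\in\mathcal S$ satisfies $\mathrm{GE}(X)\le\varepsilon^2(B+B_\delta)$, where*
$$B=\begin{cases}\dfrac{130}m\sqrt{nk^{2(q-1)/q}\sum_ja_j^2},&q\ge1,\\[3mm]\dfrac{130}m\sqrt{\dfrac nq\sum_ja_j^{2q/(2-q)}}\ m^{2\beta},&0<q\le1.\end{cases}$$
*Consequently, with $c_1=c_2=130$, inequality (2) holds*

*(a) as printed, for all $q\ge1$;*

*(b) with the corrected factor $m^{2\beta}$, for all $0<q<1$;*

*(c) as printed, for $0<q<1$, whenever $\kappa\ge m^\beta$, and in particular whenever $m\le N^{4/5}$.*

The two formulas for $B$ agree at $q=1$. For a single $X$ fixed before $\Omega$ is drawn, (2) holds for all $q$ and $m$ even with $B_{\mathcal R}=0$, by Lemma 1 below applied to $\{X\}$.

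**Corollary 1.** *Fix $0<p\le1$ and put $q=pd$. Consider the tensors $X$ with $\|X\|_\infty\le\varepsilon$ whose Schatten-$p$ quasi-norm is attained by a $k$-term decomposition with $\max_j\|X^{(j)}\|_{op}\le\bar\gamma$. The conclusions of Theorem 3 hold simultaneously for these tensors, with each $a_j$ replaced by $d\bar\gamma^{d-1}\|X\|_{S_p}^{1/d}/\varepsilon$.*

This gives Corollary 1 of Fan et al. (2023), with the same correction when $p<1/d$. Their comparison of $p=1/d$ with larger $p$ uses only case (a) and is unaffected.

The last result shows that a correction is necessary.

**Theorem 4.** *Fix $d\ge2$, $0<q<1$ and any $c_2>0$. Let $D$ be the all-ones tensor, $\varepsilon=k=1$, and $\alpha_j=\gamma_j=\sqrt n$. Suppose that $m<N/2$ and $m/N^{(4-q)/(5-2q)}\to\infty$ as $n\to\infty$. Then, for every large $n$, the printed statement (2) fails for some $\delta$.*

For example, $m=\lfloor N/10\rfloor$ gives a counterexample for every $q<1$. Since $(4-q)/(5-2q)\to4/5$ as $q\to0$, no exponent larger than $4/5$ works for all $q$ in Theorem 3(c).

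**Comparison with previous work.** Fan et al. (2023) cover each factor matrix in the Frobenius norm. For $q<1$ they use the entropy numbers of Mayer and Ullrich (2021), and for $q\ge1$ the Maurey-type lemma of Bartlett et al. (2017). They multiply these covers, evaluate Dudley's integral in each regime, and apply contraction and the transductive theorem of El-Yaniv and Pechyony (2009). We know of no other proof of their bound. Here Theorem 1 and inequality (1) replace both entropy estimates and the integral, and the sampling step is proved directly.

Several ingredients have clear precedents. The closest is the parametric interpolation of Ledent and Alves (2024), which splits a matrix into a low-rank part and a part of small nuclear norm. Giving each term a covering budget proportional to the $p$-th power of its norm is the idea of Edmunds and Netrusov (2014), explained in Section 3 of Mayer and Ullrich (2021). Bounding the Rademacher complexity of a tensor nuclear norm by duality and a net appears in Barak and Moitra (2016), and the net estimate for the spectral norm appears in Tomioka and Suzuki (2014). Lemma 1 adapts the double-sample argument of Vapnik and Chervonenkis (1971); see Tolstikhin et al. (2015) for symmetrization without replacement.

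What we add is the use of a single nuclear-norm cover with centers inside the class. Truncating a non-orthogonal decomposition can enlarge the entries of a tensor, whereas these centers keep the bound $\|X\|_\infty\le\varepsilon$.

## 4 Conclusion

The generalization bound for LRTC-ENR follows from rounding the rank-one terms at one precision and measuring the error in the nuclear norm. The argument covers all $q>0$ and yields a Schatten-$p$ bound with no condition on the factors. It also shows that the printed exponent for $q<1$ is valid for sparse sampling but must be corrected in general.

## A Proof of the theorems

### A.1 Proof of Theorem 1

*Nets.* Let $0<\eta\le1$. By the usual volume comparison, the unit ball of $\mathbb R^n$ contains an $(\eta/d)$-net of at most $(3d/\eta)^n$ points. Replace the $d$ factors of a tensor in $\mathcal U$ by net points, one at a time. Each step changes the tensor by a rank-one tensor of norm at most $\eta/d$. Hence
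$$\mathcal U\text{ contains an }\eta\text{-net for }\|\cdot\|_*\text{ of size at most }(3d/\eta)^{nd}.\tag{3}$$
For each integer $\ell\ge1$, take $\eta=\ell^{-1/p}$ and multiply this net by $\tau\ell^{1/p}$. The resulting set $\mathcal C_\ell$ approximates, within $\tau$, every rank-one tensor of norm at most $\tau\ell^{1/p}$. Since $\ell\le e^\ell$,
$$|\mathcal C_\ell|\le(3d\,\ell^{1/p})^{nd}\le(3d\,e^{1/p})^{nd\ell}\le(e^h/2)^\ell.$$

*Rounding.* For each $X\in\mathcal F$, choose a decomposition $X=\sum_iT_i$ whose weights $s_i=\|T_i\|_F$ satisfy $\sum_i(s_i/\tau)^p\le r$. If $s_i\le\tau$, delete $T_i$. Otherwise put
$$\ell_i=\lceil(s_i/\tau)^p\rceil\le2(s_i/\tau)^p,$$
and replace $T_i$ by a point of $\mathcal C_{\ell_i}$ within distance $\tau$. Call the new sum $\widetilde X$. Since $\min(x,1)\le x^p$ for $x\ge0$,
$$\|X-\widetilde X\|_*\le\sum_i\min(s_i,\tau)\le r\tau.$$

*Counting.* The $\ell_i$ of the retained terms form a possibly empty sequence of positive integers with sum at most $L=\lfloor2r\rfloor$. Such a sequence is determined by its partial sums, which form a subset of $\{1,\dots,L\}$. So there are at most $2^L$ sequences, and each allows at most $(e^h/2)^L$ choices of net points. Thus $\widetilde X$ takes at most $e^{hL}\le e^{2hr}$ values.

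For each value that occurs, put into $\mathcal G$ one member of $\mathcal F$ that rounds to it. Two tensors with the same rounding are within $2r\tau$ of each other. ∎

### A.2 Proof of Theorem 2

For an index set $S$, let $W_S$ have independent uniform signs on $S$ and zeros elsewhere. We use the finite maximal inequality (Shalev-Shwartz and Ben-David, 2014, Lemma 26.8): for a nonempty finite set $\mathcal G$,
$$\mathbb E\max_{Y\in\mathcal G}\langle W_S,Y\rangle\le\sqrt{2\log|\mathcal G|}\ \max_{Y\in\mathcal G}\|\mathcal P_SY\|_F.\tag{4}$$
We also use the following symmetrization lemma, proved in Appendix B.

**Lemma 1.** *Let $\mathcal F$ be a nonempty set of tensors with entries in $[-\varepsilon,\varepsilon]$. Suppose that $\mathbb E\sup_{X\in\mathcal F}\langle W_S,X\rangle\le R$ for every $S$ of size $m$. Then, with probability at least $1-\delta$,*
$$\sup_{X\in\mathcal F}\mathrm{GE}(X)\le\frac{8\varepsilon R}m+6\varepsilon^2\sqrt{\frac{\log(1/\delta)}m}.$$

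Fix $S$ of size $m$. By (3), $\mathcal U$ contains a $\frac12$-net $\mathcal V$ of size at most $(6d)^{nd}\le e^h$. By (1),
$$\|W_S\|_2\le\max_{T\in\mathcal V}\langle W_S,T\rangle+\tfrac12\|W_S\|_2.$$
So (4) gives $\mathbb E\|W_S\|_2\le2\sqrt{2h}$.

Put $\rho=\varepsilon\sqrt m$. For $t>0$, define
$$t(X)=\sqrt h\,\big(\|X\|_{S_p}/\rho\big)^{p/(2-p)},\qquad\mathcal F_t=\{X:\|X\|_\infty\le\varepsilon,\ t(X)<t\}.$$
With $r=t^2/h$ and $\tau=\rho/\sqrt r$, the condition $t(X)<t$ is exactly $\|X\|_{S_p}^p<r\tau^p$. Theorem 1 gives a cover $\mathcal G\subseteq\mathcal F_t$ with $\log|\mathcal G|\le2t^2$ and nuclear radius $2\rho t/\sqrt h$. Every $Y\in\mathcal G$ has $\|\mathcal P_SY\|_F\le\rho$. Applying (4) to the centers and (1) to the residuals gives
$$\mathbb E\sup_{X\in\mathcal F_t}\langle W_S,X\rangle\le2\rho t+\frac{2\rho t}{\sqrt h}\cdot2\sqrt{2h}\le8\rho t.$$

For $\nu=1,2,\dots$, apply Lemma 1 to $\mathcal F_{\nu/2}$ with failure probability $2^{-\nu}\delta$. Since $6\sqrt{\log2}<5$, with probability at least $1-\delta$ we have
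$$\sup_{X\in\mathcal F_{\nu/2}}\mathrm{GE}(X)\le\frac{\varepsilon^2}{\sqrt m}\Big(32\nu+5\nu+6\sqrt{\log(1/\delta)}\Big)\qquad\text{for all }\nu.$$
For a given $X$, take $\nu=\lfloor2t(X)\rfloor+1\le2t(X)+1$. ∎

### A.3 Proof of Theorem 3

Let $X\in\mathcal S$, and put $s_i=\prod_j\|x_i^{(j)}\|$ and $a=\min_ja_j$. The norm of a column is at most the operator norm of its matrix, so $s_i\le(\phi/\gamma_j)\|x_i^{(j)}\|$ for every $j$. Therefore
$$\|s\|_q\le\varepsilon a/d.\tag{5}$$
Let $p=\min(q,1)$, $K=k^{1/p-1/q}$ and $\theta=p/(2-p)$. By Hölder's inequality, $\|X\|_{S_p}\le\|s\|_p\le K\varepsilon a/d$.

From $\log d\le(d^p-1)/p$ and $p\le2\theta$ we get $h\le3nd^{1+2\theta}/p$. The first term in Theorem 2, divided by $\varepsilon^2$, is thus at most
$$74\sqrt h\,(Ka/d)^\theta m^{-(1+\theta)/2}\le\frac{130}m\sqrt{\frac np\,K^{2\theta}\,d\,a^{2\theta}}\ m^{\frac{1-p}{2-p}}\le B,$$
where the last step uses $d\,a^{2\theta}\le\sum_ja_j^{2\theta}$. The other two terms total at most $\varepsilon^2B_\delta$, because $N\ge\bar m$. This proves the bound.

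For (a), $\kappa\ge4$ gives $\kappa\sqrt{\log(2nk)}\log m\ge1$ when $m\ge2$, so $B\le B_{\mathcal R}$. When $m=1$, we have $\mathrm{GE}(X)\le4\varepsilon^2\le\varepsilon^2B_\delta$.

For $q<1$, we have $(2-q)/(2-2q)\ge1$, so $B\le(m^\beta/\kappa)B_{\mathcal R}$. This gives (b) and the first part of (c). Finally, $m\le N^{4/5}$ implies $\kappa\ge N/m\ge m^{1/4}\ge m^\beta$. ∎

### A.4 Proof of Corollary 1

The event used in A.3 does not depend on $a$, and the constraints on the factors enter only through (5). Here $s_i\le\bar\gamma^d$, so $s_i\le\bar\gamma^{d-1}s_i^{1/d}$. Hence
$$\|s\|_{pd}\le\bar\gamma^{d-1}\|s\|_p^{1/d}=\bar\gamma^{d-1}\|X\|_{S_p}^{1/d}.$$
This is (5) with $q=pd$ and the stated value of $a$. ∎

### A.5 Proof of Theorem 4

For each $v\in\{\pm1\}^n$, the tensor $X_v=v\circ\mathbf 1\circ\cdots\circ\mathbf 1$ lies in $\mathcal S$. Its squared error is $2-2v_i$ at every entry with first index $i$. Let $m_i$ count the observed entries with first index $i$, and put $\mu=m/n$ and $\xi_i=m_i-\mu$. Then
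$$\mathrm{GE}(X_v)=2\sum_iv_i\Big(\frac{m_i}m-\frac{N/n-m_i}{\bar m}\Big)=\frac{2N}{m\bar m}\sum_iv_i\xi_i.$$
Thus $G=\sup_{X\in\mathcal S}\mathrm{GE}(X)$ satisfies $G\ge\frac2m\sum_i|\xi_i|$.

For large $n$ we have $\mu\ge1$. The count $m_i$ is hypergeometric, so
$$\mathbb E\xi_i^2=\mu\Big(1-\frac1n\Big)\frac{N-m}{N-1}\ge\frac\mu4.$$
The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). The binomial fourth central moment therefore gives $\mathbb E\xi_i^4\le\mu+3\mu^2\le4\mu^2$. By Hölder's inequality,
$$\mathbb E|\xi_i|\ge\frac{(\mathbb E\xi_i^2)^{3/2}}{(\mathbb E\xi_i^4)^{1/2}}\ge\frac{\sqrt\mu}{16},\qquad\text{so}\qquad\mathbb EG\ge\frac18\sqrt{\frac nm}.$$

Suppose (2) held for every $\delta$. Integrating the tail and using $N/\bar m<2$ would give $\mathbb EG\le B_{\mathcal R}+O(m^{-1/2})$. But $a_j=d\sqrt N$ and $\kappa\le2N/m$, so
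$$B_{\mathcal R}=O\left(\sqrt{\frac nm}\,\Big(\frac{N^{4-q}}{m^{5-2q}}\Big)^{\frac1{4-2q}}\right)=o\Big(\sqrt{\frac nm}\Big).$$
This contradicts the lower bound for large $n$. ∎

## B Proof of the lemma

We use two textbook facts about independent uniform signs $\sigma_1,\dots,\sigma_m$.

- *Contraction* (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $V\subseteq[-\varepsilon,\varepsilon]^m$ and each $\psi_i$ is $L$-Lipschitz on $[-\varepsilon,\varepsilon]$, then $\mathbb E\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le L\,\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i$.
- *Bounded differences* (Boucheron et al., 2013, Theorem 6.2 and its proof). If flipping one sign changes $Z$ by at most $c$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2mc^2/8}$ for $\lambda>0$.

*Proof of Lemma 1.* Write $f_X(\omega)=(D_\omega-X_\omega)^2\in[0,4\varepsilon^2]$ and $G=\sup_{X\in\mathcal F}\mathrm{GE}(X)$. Since $2m\le N$, we can draw a uniformly random sequence of distinct indices $\omega_1,\dots,\omega_m,\omega'_1,\dots,\omega'_m$ and take $\Omega=\{\omega_1,\dots,\omega_m\}$. Define
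$$Z(\sigma)=\sup_{X\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_i\big(f_X(\omega_i')-f_X(\omega_i)\big).$$
Given $\omega_1,\dots,\omega_m$, each $\omega'_i$ is uniform on $\bar\Omega$. Hence $G\le\mathbb E[Z(\mathbf 1)\mid\omega_1,\dots,\omega_m]$. Swapping $\omega_i$ and $\omega_i'$ preserves the law of the sequence, so $Z(\mathbf 1)$ has the same law as $Z(\sigma)$ with independent random signs. By Jensen's inequality, $\mathbb Ee^{\lambda G}\le\mathbb Ee^{\lambda Z(\sigma)}$ for $\lambda>0$.

Now fix the indices. The map $x\mapsto(D_\omega-x)^2$ is $4\varepsilon$-Lipschitz on $[-\varepsilon,\varepsilon]$. Splitting the supremum between the two samples and applying contraction to each gives $\mathbb E_\sigma Z\le8\varepsilon R/m$. Flipping one sign changes $Z$ by at most $8\varepsilon^2/m$. Applying bounded differences and averaging over the indices, we obtain
$$\mathbb Ee^{\lambda G}\le\exp\Big(\frac{8\lambda\varepsilon R}m+\frac{8\lambda^2\varepsilon^4}m\Big).$$
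Markov's inequality with $\lambda=my/(16\varepsilon^4)$ gives
$$\mathbb P\big(G>8\varepsilon R/m+y\big)\le e^{-my^2/(32\varepsilon^4)}.$$
Taking $y=6\varepsilon^2\sqrt{\log(1/\delta)/m}$ completes the proof. ∎
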